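# Unbiased Long-Context Training in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAttention approximates one attention layer in near-linear time when the softmax matrix has small column norms and the unnormalized row sums are well conditioned. In that time its guaranteed error is $n^{-o(1)}$, and the resulting gradients are biased. We show that the column-norm hypothesis suffices to train the exact model. For a smooth transformer on $n$ tokens, we construct an estimator of the exact loss gradient with **zero bias** and mean squared error $\varepsilon^2$. Its expected running time is $\varepsilon^{-2}$ times a polynomial in $\log n$, the column-norm parameter, and the size, depth and Jacobian norms of the network. When these are $n^{o(1)}$, error $n^{-1/2}$ takes time $n^{1+o(1)}$. No condition number appears, and both the dimension and the attention scores may far exceed $\log n$. Causal masks, local windows and attention sinks are supported. We prove that the rate $\varepsilon^{-2}$ is optimal in the entry-query model. In that model, computing the outputs of even one attention layer to error below $n^{-1/2}$ takes $\Omega(n^2)$ queries.

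## 1 Introduction

Training a transformer [1] on sequences of length $n$ costs order $n^2$ per sequence in each attention layer. A faster approximate layer lowers this cost, but it also changes the function being optimized. Its errors pass through every later nonlinearity and leave a bias in the gradient, which further training steps do not average away.

Provable approximations are of two main kinds. Those of the first kind are very accurate, but need small dimension and small queries and keys [2, 3]. With dimension $O(\log n)$ and entries $o(\sqrt{\log n})$, they also give near-linear-time gradients, for one layer [4] and for several [5]. Just beyond this regime, even constant accuracy is conditionally hard in the worst case [6].

Those of the second kind sample keys or exploit structure in the input [7, 8, 9, 10], at a cost per token that is polynomial in $1/\varepsilon$. For example, the thinning method of [9] reaches error $n^{-a}$ in time about $n^{1+a}$, with a prefactor exponential in the squared norms. Sampling has also been used for the gradient of one layer [11], and for an unbiased backward pass that follows an exact forward pass [12].

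Our starting point is HyperAttention, by Han, Jayaram, Karbasi, Mirrokni, Woodruff and Zandieh [8]. They proposed the largest column norm of the softmax matrix as a measure of hardness that can stay small when the scores are large. They reported large speedups of the backward pass and suggested training as an application. Their theorem, however, concerns the forward pass of one layer. We ask whether their hypothesis permits near-linear-time training of the whole exact-attention model, and we show that it does.

### 1.1 Problem Statement

Fix a text of $n$ tokens and a parameter vector $\theta$. Token $i$ has an embedding $x_i^0\in\mathbb R^d$. Layer $\ell\in[L]$ computes

$$A_{ij}=\exp\big(s_{ij}(x_i^{\ell-1},x_j^{\ell-1})+b_{ij}\big),\qquad D_i=\sum_jA_{ij},\qquad P_{ij}=A_{ij}/D_i,$$

$$o_i=\sum_jP_{ij}\,v_{ij}(x_i^{\ell-1},x_j^{\ell-1}),\qquad x_i^\ell=f_i(x_i^{\ell-1},o_i).$$

The score $s$, value $v$ and update $f$ may depend on $\theta$ and on the layer. Usually $s_{ij}$ is the inner product of a query and a key, and $f_i$ contains the residual connection and the feed-forward block. The fixed biases $b_{ij}\in[-\infty,\infty)$ are arbitrary, except that $b_{ii}$ is finite. In particular, they can encode a causal mask. Several heads are handled by appending their outputs to the state one sublayer at a time.

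The loss is $\mathcal L=\frac1n\sum_ig_i(x_i^L)$. Writing $|\cdot|$ for the Euclidean norm, we seek a random vector $\widehat\nabla$ with

$$\mathbb E\,\widehat\nabla=\nabla_\theta\mathcal L,\qquad \mathbb E\,|\widehat\nabla-\nabla_\theta\mathcal L|^2\le\varepsilon^2. \tag{1}$$

The natural target is $\varepsilon=n^{-1/2}$, the fluctuation of an average of $n$ independent per-token gradients.

Differentiating a sampled layer does not give (1). Take uniform attention over equally many values $+1$ and $-1$, with loss $\theta o_i^2$. The true derivative is $0$. With $m$ independently sampled keys, the computed derivative has mean $1/m$.

### 1.2 Our Contributions

Theorem 1 achieves (1) in expected time

$$\operatorname{poly}(\alpha,K,L,\Lambda,r,\log n)\cdot\varepsilon^{-2}.$$

Here $\alpha$ is the column-norm parameter after a given mask of heavy entries is removed, and $r$ measures the receptive field of that mask. The parameter $K$ bounds the size and smoothness of the individual maps, and $\Lambda$ bounds the Jacobians between layers. Both $\alpha$ and $\Lambda$ are measured only at the exact hidden states of the given text. The degree of the polynomial is an absolute constant.

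Consequently, stochastic gradient descent keeps the convergence guarantee of exact training, with $1/n$ added to the gradient variance, at near-linear cost per sequence when these parameters are $n^{o(1)}$ (Corollary 2). Theorem 2 shows that the rate $\varepsilon^{-2}$ is optimal. It also shows that this accuracy cannot be reached for the activations themselves with a subquadratic number of entries.

The outer structure of our estimator is known. We sample keys layer by layer, as in FastGCN [13]. We compare a sample with its two halves, as Haji-Ali and Tempone [14] and Szpruch and Tse [15] do for particle systems. We then randomize a telescoping sum, following Rhee and Glynn [16]. The rate $\varepsilon^{-2}$, up to logarithms, appears in [15] for smooth mean-field systems and in [17] for nested expectations of fixed depth. Those analyses use global derivative bounds. For softmax attention, such bounds are exponential in the range of the scores, and they compound with depth.

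Our contribution is to replace these global bounds by column norms at the exact states. This takes two ideas.

- **Screening.** A column-norm bound allows about a $1/m$ fraction of tokens to be computed entirely wrongly from $m$ samples. The next layer may then sample a wrong token as a key, and that key can capture the attention of every row. We remove harmful keys by testing their empirical column norms.
- **Separating two error norms.** The nonlinear part of the error has size about $1/m$ in $\ell_1$, although it can be as large as the linear part in $\ell_2$. The column-norm bound says exactly that attention maps $\ell_1$ boundedly into $\ell_2$. The nonlinear error therefore becomes negligible whenever it passes through unmasked attention, which prevents exponential growth with depth.

## 2 Preliminaries

We count arithmetic operations on real numbers, assume random access to the input, and take $n\ge3$ and $K\ge2$.

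**Definition 1 (Smoothness).** A network is *$K$-smooth of order $k$* if $d,\dim\theta\le K$ and the following hold.

- The states and values of each layer lie in fixed convex sets, and the maps are defined on the corresponding products of these sets and take values in them.
- The embedding, the maps $s,v,f,g$, and their derivatives up to order $k$ (including those in $\theta$) have norm at most $K$.
- The maps and their derivatives up to order $k$ can be evaluated in time $K^{O(1)}$.

This covers rotary embeddings, GELU and SwiGLU blocks, normalization with a positive stabilizer, and the cross-entropy loss. For these, $K$ is polynomial in the number of parameters, the depth, the weight norms and the inverse stabilizer. ReLU and hard routing are excluded. Scores may have magnitude $K$, so entries of $A$ may differ by factors $\exp(2K)$ even without biases.

As in [8], a mask of heavy entries is part of the input. It consists of sets $H_i\subseteq[n]$ with $i\in H_i$. A *mask step* goes from $i$ to an element of $H_i$, and $C_i$ is the set reachable from $i$ in at most $L$ steps. We also fix a distribution $\mu$ on $[n]$ that we can evaluate and sample, with all $\mu_j\ge1/(3n)$.

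**Definition 2 (Column norm and receptive field).** In each layer put $W_{ij}=P_{ij}\mathbf 1[j\notin H_i]/\mu_j$. The parameters $\alpha,r\ge1$ satisfy, for all layers and indices,

$$\sum_i\mu_iW_{ij}^2\le\alpha,\qquad |C_i|\le r,\qquad \sum_{i:\,j\in C_i}\mu_i\le r\mu_j .$$

For uniform $\mu$ and $H_i=\{i\}$, we can take $r=1$ and $\alpha=n\max_{\ell,j}\sum_iP_{ij}^2$. This is the parameter of [8].

For a family of vectors $u=(u_i)_{i\in[n]}$, let $\|u\|_p=(\sum_i\mu_i|u_i|^p)^{1/p}$ and $\|u\|_\infty=\max_i|u_i|$. Note that $\|u\|_1\le\|u\|_2$. Write $|u|$ for the family $(|u_i|)$, and put $(Wu)_i=\sum_j\mu_jW_{ij}u_j$. The triangle inequality gives

$$\|Wu\|_2\le\sqrt\alpha\,\|u\|_1. \tag{2}$$

**Definition 3 (Sensitivity).** Let $J_\ell=\partial x^\ell/\partial x^{\ell-1}$ at the exact states. Write $J_\ell=N_\ell+F_\ell$, where the near part $N_\ell$ keeps the blocks $(i,j)$ with $j\in H_i$. For $k\le\ell$, put $J_{\ell,k}=J_\ell\cdots J_{k+1}$ and $N_{\ell,k}=N_\ell\cdots N_{k+1}$. The parameter $\Lambda\ge1$ bounds the $\infty\to\infty$ norms of all these products.

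We can always take $\Lambda=K^{O(L)}$, by (5) in the appendix. Since $\Lambda$ bounds the norms of the products themselves, it can be much smaller.

Throughout, let

$$\Pi=\alpha KL\Lambda r\ln n,\qquad t=\lceil\Pi^{c}\rceil,$$

where $c$ is a sufficiently large absolute constant.

Besides Chernoff bounds, we use Yurinskii's inequality [18]. Let $X_1,\dots,X_m$ be i.i.d. in a finite-dimensional normed space, with $\|X_1\|\le b$ and $\mathbb E\|X_1\|^2\le\sigma^2$. Put $\bar X=\frac1m\sum_aX_a-\mathbb EX_1$. For $\gamma\ge1$, with probability at least $1-\exp(-\gamma)$,

$$\|\bar X\|\le\mathbb E\|\bar X\|+O\big(\sigma\sqrt{\gamma/m}+b\gamma/m\big). \tag{3}$$

In a Hilbert space, $\mathbb E\|\bar X\|\le\sigma/\sqrt m$.

## 3 Algorithm

We first build a loss estimate that costs about $m^2$ and equals an average of $m$ independent terms, up to an error of about $1/m$. We then remove its bias, and finally pass to gradients.

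**Screening sampled keys.** Each row attends to its masked entries and to $m$ sampled keys. Before using those keys, we test them on random rows. The test uses a trimmed normalizer, so that one very large entry cannot hide another.

> **Algorithm 1: ScreenedPass**
>
> **Input:** tuples $\omega_a=(j_a^1,\dots,j_a^L,i_a)$ for $a\in[m]$, with all entries drawn independently from $\mu$.
>
> Set $\hat x^0=x^0$. For $\ell=1,\dots,L$, write $j_a=j_a^\ell$, evaluate entries $\hat A_{ij}$ and values at the states $\hat x^{\ell-1}$, and do the following.
>
> 1. Put $w_{ia}=\hat A_{ij_a}\mathbf 1[j_a\notin H_i]/(m\mu_{j_a})$.
> 2. Let $\hat D_i$ be $\sum_{j\in H_i}\hat A_{ij}$ plus the sum of all but the $t$ largest $w_{ia}$. Put $Y_{ia}=\min(1,w_{ia}/\hat D_i)$.
> 3. Draw $t^4m$ fresh test rows from $\mu$. Evict $a$ if the average of $Y_{ia}^2+Y_{ia}/t^3$ over these rows exceeds $\tau=1/(2t^2m)$.
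> 4. Let $\hat o_i$ be the weighted average of the values, with weights $\hat A_{ij}$ for $j\in H_i$ and $w_{ia}$ for the samples not evicted. Set $\hat x_i^\ell=f_i(\hat x_i^{\ell-1},\hat o_i)$.
>
> **Return** $U=\frac1m\sum_a g_{i_a}(\hat x_{i_a}^L)/(n\mu_{i_a})$.

These rules define $\hat x_i^\ell$ for every $i$. We evaluate it only for tokens within $L-\ell$ mask steps of a drawn index, of which there are $O(rLt^4m)$. Repeated indices are merged and stored with multiplicities. For $m\le2n^2$, a pass therefore takes time $\Pi^{O(1)}\min(m,n)^2$.

Let $e^\ell=\hat x^\ell-x^\ell$. In layer $\ell$, call token $j$ *wrong* if $|e_j^{\ell-1}|>1/(2K)$. Let $B$ be the set of $a$ for which $j_a$ is wrong, and let $Z$ be the set of evicted samples.

**Lemma 1 (Screening).** Let $t^{16}\le m\le2n^2$. Condition on the earlier layers, and suppose that $\|e^{\ell-1}\|_2^2\le t/(16K^2rm)$. With probability at least $1-1/(4Lm^2)$, we have $|B|\le t$ and $|B\cup Z|\le t^6$, and every $a\notin Z$ satisfies

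$$\|Y_{\cdot a}\|_2\le\frac1{t\sqrt m},\qquad\|Y_{\cdot a}\|_1\le\frac tm .$$

**Propagating errors.** Definition 3 controls perturbations that are small at every token. The column norms extend this control to perturbations that are small only on average.

**Lemma 2.** For all $k\le\ell$, we have $\|J_{\ell,k}\|_{1\to1}\le\Pi^{O(1)}$.

The next lemma is the core of the analysis.

**Lemma 3 (A pass is almost linear in its sample).** Let the network be $K$-smooth of order two. There is a function $\psi$ of one tuple, not depending on $m$, with $|\psi|\le t$ and $\mathbb E\psi=\mathcal L$, such that for $t^{16}\le m\le2n^2$,

$$\mathbb E\Big(U-\frac1m\sum_a\psi(\omega_a)\Big)^2\le\frac{t^{19}}{m^2}.$$

**Removing the bias.** The algorithm never computes $\psi$. Its contribution cancels when a pass is compared with two passes on the halves of its sample. The difference has second moment about $m^{-2}$ and costs about $m^2$, so each scale needs about the same total work.

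> **Algorithm 2: UnbiasedEstimate**
>
> If $t^{16}\ge n^2$, compute the answer exactly. Otherwise let $m$ range over $t^{16},2t^{16},4t^{16},\dots,m^*$, where $m^*$ is the first such value that is at least $n^2$. Define one random variable $T$ for each level.
>
> 1. **Base level**, $m=t^{16}$: $T=U(\omega_1,\dots,\omega_m)$.
> 2. **Each larger $m$**: $T=U(\omega_1,\dots,\omega_m)-\frac12U(\omega_1,\dots,\omega_{m/2})-\frac12U(\omega_{m/2+1},\dots,\omega_m)$.
> 3. **One final level**, again with $m=m^*$: $T=(\text{exact answer})-U(\omega_1,\dots,\omega_m)$.
>
> For each level put $\nu=t^{34}/(\varepsilon^2\min(m,n)^2)$. Generate a Poisson($\nu$) number of independent copies of $T$, and divide their sum by $\nu$.
>
> **Return** the sum of these quantities over all levels.

**Passing to gradients.** Fix a coordinate of $\theta$, and let a dot denote the total derivative in it. Then

$$\dot o_i=\sum_jP_{ij}(\dot v_{ij}+\dot s_{ij}v_{ij})-o_i\sum_jP_{ij}\dot s_{ij}.$$

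So $\dot{\mathcal L}$ is the loss of a *tangent network* of the same form. It has states $(x,\dot x)$, values $(v,\dot v+\dot sv,\dot s)$, and the same softmax matrices. In each of its layers, we apply to $\dot x$ a smooth radial cutoff that is the identity on the ball of radius $\Gamma$ and takes values in the ball of radius $2\Gamma$. This keeps the tangents of wrong tokens bounded.

**Lemma 4.** Let the network be $K$-smooth of order three. For a suitable $\Gamma=L\Lambda K^{O(1)}$, the tangent network has loss $\dot{\mathcal L}$ and the same $\alpha$ and $r$. Its sensitivity and its order-two smoothness parameter are $(KL\Lambda)^{O(1)}$.

**Main Theorem.** We run Algorithm 2 on the tangent network of each coordinate, with accuracy $\varepsilon/\sqrt K$. The exact answer at the final level is the true partial derivative.

**Theorem 1 (Unbiased gradients).** Let the network be $K$-smooth of order three, with parameters $\alpha,r,\Lambda$ as in Definitions 2 and 3. For every $\varepsilon\in(0,1]$, this procedure outputs a vector satisfying (1) in expected time

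$$(\alpha KL\Lambda r\log n)^{O(1)}\,\varepsilon^{-2}.$$

The same guarantee holds for estimating the loss. The output is unbiased, and the time bound holds, even if the supplied values of $\alpha$ and $\Lambda$ are invalid.

Taking uniform $\mu$, $H_i=\{i\}$ and $\Lambda=K^{O(L)}$ gives the following.

**Corollary 1 (The HyperAttention hypothesis).** Suppose that $K^L=n^{o(1)}$ and that every softmax matrix has squared column norms at most $n^{o(1)}/n$. Then an unbiased gradient with root mean squared error $n^{-1/2}$ can be computed in expected time $n^{1+o(1)}$.

**Corollary 2 (Training).** Let $R(\theta)$ be the expected exact loss on a random text. Suppose that $\nabla R$ is $\beta$-Lipschitz, that exact per-text gradients have variance at most $\sigma^2$, and that the hypotheses of Theorem 1 hold for every text and iterate. Then $S$ steps of stochastic gradient descent with our estimator and step size $\lambda\le1/\beta$ satisfy

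$$\frac1S\sum_{k<S}\mathbb E|\nabla R(\theta_k)|^2\le\frac{2(R(\theta_0)-\inf R)}{\lambda S}+\lambda\beta(\sigma^2+\varepsilon^2).$$

This is the standard bound for exact gradients [19], with $\sigma^2+\varepsilon^2$ in place of $\sigma^2$. For fixed $\varepsilon$ and $\lambda=\Theta(S^{-1/2})$, it tends to zero whenever $R$ is bounded below.

### 3.1 Causal Masking

Under a causal mask $P_{11}=1$, so the hypothesis of Corollary 1 cannot hold. Even for uniform causal attention, column $j\le n/2$ has squared norm of order $1/j$. A nonuniform $\mu$ accommodates this decay. It also allows arbitrary attention to a local window and to a few initial sink tokens.

**Corollary 3 (Windows and sinks).** Consider a causal network. Let $H_i$ contain the $j\le i$ with $j\ge i-w$ or $j\le s_0$, where $w,s_0\ge1$. Suppose that, for some $\alpha_0\ge1$, every layer satisfies

$$\sum_{i:\,j\notin H_i}P_{ij}^2\le\alpha_0/j\qquad\text{for all }j.$$

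Then Theorem 1 applies with $\alpha=3\alpha_0(1+\ln n)$ and $r=wL+1+3s_0$. In particular, if $\alpha_0,w,s_0,K,L,\Lambda$ are all $n^{o(1)}$, then (1) holds with $\varepsilon=n^{-1/2}$ in expected time $n^{1+o(1)}$.

## 4 Lower Bounds

Theorem 1 allows arbitrary biases and reads them one at a time. The following bounds on the number of entries $b_{ij}$ read are unconditional, and they also apply to biased estimators.

**Theorem 2.** Let $n$ be even and sufficiently large. Consider one-layer networks with uniform $\mu$ and $K,\Lambda,r=O(1)$.

(a) Let $32\le\alpha\le n/\log^2n$ and $\sqrt\alpha/n\le\varepsilon\le1/80$. Estimating the gradient with mean squared error $\varepsilon^2$ requires $\Omega(\alpha/\varepsilon^2)$ expected reads in the worst case.

(b) Let $\alpha=4$. Computing outputs with $\mathbb E\frac1n\sum_i|\hat o_i-o_i|^2<1/n$ requires more than $n^2/8$ expected reads in the worst case.

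For constant parameters, part (a) matches Theorem 1 up to polylogarithmic factors, from constant accuracy down to $\varepsilon=\Theta(1/n)$.

## 5 Conclusion

Small column norms allow a smooth transformer with bounded sensitivity to be trained on unbiased gradients of its exact loss. The cost has the optimal dependence on accuracy and is polynomial in the depth. The result is asymptotic: our exponents are large, and we report no experiments. The mask is assumed to be given. Its receptive field grows linearly with depth for local windows, but can grow exponentially for general sparse masks. Removing that dependence and handling nonsmooth activations remain open.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

[3] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.

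[4] J. Alman and Z. Song. The fine-grained complexity of gradient computation for training large language models. NeurIPS, 2024.

[5] Y. Liang, Z. Sha, Z. Shi, Z. Song and Y. Zhou. Multi-layer transformers gradient can be approximated in almost linear time. Preprint, 2024.

[6] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.

[7] A. Zandieh, I. Han, M. Daliri and A. Karbasi. KDEformer: Accelerating transformers via kernel density estimation. ICML, 2023.

[8] I. Han, R. Jayaram, A. Karbasi, V. Mirrokni, D. P. Woodruff and A. Zandieh. HyperAttention: Long-context attention in near-linear time. ICLR, 2024.

[9] A. Gong, A. M. Carrell, R. Dwivedi and L. Mackey. Express language modeling. arXiv:2606.10944.

[10] S. Zharkov, K. Singal, A. Padaki and A. Andoni. Attention via black-box vector search. arXiv:2610.10135.

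[11] T. Haris. kNN attention demystified: A theoretical exploration for scalable transformers. ICLR, 2025.

[12] S. Pankov and G. Harik. SUS backprop: Linear backpropagation algorithm for long inputs in transformers. Preprint, 2025.

[13] J. Chen, T. Ma and C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. ICLR, 2018.

[14] A.-L. Haji-Ali and R. Tempone. Multilevel and multi-index Monte Carlo methods for the McKean–Vlasov equation. Statistics and Computing, 2018.

[15] Ł. Szpruch and A. Tse. Antithetic multilevel sampling method for nonlinear functionals of measure. Annals of Applied Probability, 2021.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[17] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.

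[18] V. V. Yurinskii. Exponential inequalities for sums of random vectors. Journal of Multivariate Analysis, 1976.

[19] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

## A Omitted proofs

The notation $O_K(\cdot)$ hides a factor $K^{O(1)}$. The symbol $\mathsf p$ denotes a bound $\Pi^{O(1)}$ whose exponent depends neither on $c$ nor on the layer. Only finitely many such bounds occur, so we choose $c$ to make $t$ exceed all of them.

When a layer is fixed, we write $x,\hat x,e$ for its exact inputs, computed inputs and input errors. Define

$$G_{ij}(y,y')=\exp\big(s_{ij}(y,y')-s_{ij}(x_i,x_j)\big)\cdot\big(1,v_{ij}(y,y')\big),\qquad \phi_i\big(y,(a,z)\big)=f_i(y,z/a).$$

If $y,y'$ are within $1/(2K)$ of $x_i,x_j$, the score changes by at most $1$. On that region the exponential lies in $[1/3,3]$, and $G_{ij}$ and its first two derivatives are $O_K(1)$. The same bounds hold for $\phi_i$ on the convex set where $a\ge1/2$ and $z/a$ lies in the value set.

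On arbitrary input states $y$, the layer outputs $\phi_i\big(y_i,\sum_jP_{ij}G_{ij}(y_i,y_j)\big)$. Hence, with derivatives taken at the exact states,

$$(Ju)_i=\partial\phi_i\Big[u_i,\ \sum_jP_{ij}\,\partial G_{ij}[u_i,u_j]\Big]. \tag{4}$$

In particular,

$$\sum_j\|J_{ij}\|=O_K(1),\qquad |(Fu)_i|=O_K\big((W|u|)_i\big). \tag{5}$$

**Proof of Lemma 1.** By Markov's inequality, the wrong tokens have $\mu$-measure at most $t/(4rm)$. A Chernoff bound gives $|B|\le t$, except with probability $\exp(-\Omega(t))$.

Put $S_i=\sum_{j\in H_i}P_{ij}+\frac1m\sum_aW_{ij_a}$, which has mean $1$. Every column of $W$ has $\ell_2$ norm at most $\sqrt\alpha$. By (3), $\|S-1\|_2^2\le t/m$, except with probability $1/(8Lm^2)$. Fix sampled keys for which both conclusions hold.

Let $\Psi_{ia}=Y_{ia}^2+Y_{ia}/t^3\in[0,2]$. If $\sum_i\mu_i\Psi_{ia}>2\tau$, then $a$ survives the test with probability $\exp(-\Omega(t^4m\tau))=\exp(-\Omega(t^2))$. Outside these events, every survivor has $\sum_i\mu_i\Psi_{ia}\le1/(t^2m)$. This gives both bounds on $Y_{\cdot a}$.

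It remains to count evictions. Call row $i$ *regular* if

- $H_i$ contains no wrong token,
- $S_i\ge1/2$, and
- $\sum_a(W_{ij_a}/m)^2\le1/(32t)$.

The last sum has $\mu$-average at most $\alpha/m$. Therefore the irregular rows have measure at most

$$\frac t{4m}+\frac{4t}m+\frac{32t\alpha}m\le\frac{t^2}{2m}.$$

In a regular row, any $2t$ of the terms $W_{ij_a}/m$ sum to at most $1/4$, by Cauchy–Schwarz. Discarding $B$ and the $t$ trimmed samples thus leaves at least $1/4$ in the sum $S_i$. Every remaining entry is computed within a factor $3$, so $\hat D_i\ge D_i/12$. Hence $Y_{ia}\le36W_{ij_a}/m$ for $a\notin B$, and for such $a$,

$$\sum_{i\text{ regular}}\mu_i\Psi_{ia}\le\frac{1296\alpha}{m^2}+\frac{36\sqrt\alpha}{t^3m}\le\frac\tau4 .$$

By Chernoff bounds, two further statements hold, except with probability $(m+1)\exp(-\Omega(t^2))$. First, regular rows contribute at most $\tau/2$ to the test average of each $a\notin B$. Second, at most a $t^2/m$ fraction of the test rows is irregular.

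Every row has $\sum_aY_{ia}\le t+1$, by the definition of $\hat D_i$, and hence $\sum_a\Psi_{ia}\le4t$. Each $a\in Z\setminus B$ receives at least $\tau/2$ from irregular rows. So

$$|Z\setminus B|\le\frac{4t^3/m}{\tau/2}=16t^5,$$

which gives $|B\cup Z|\le t^6$. The failure probabilities sum to at most $1/(4Lm^2)$. ∎

**Proof of Lemma 2.** Let $X_p=\max_{k\le\ell}\|J_{\ell,k}\|_{p\to p}$, so that $X_p\ge1$. Row $i$ of $N_{\ell,k}$ is supported on $C_i$ and has blocks of norm at most $\Lambda$. Thus $\|N_{\ell,k}\|_{1\to1}\le r\Lambda$. By (2) and (5), $\|F_\ell\|_{1\to2}=O_K(\sqrt\alpha)$. The telescoping identity

$$J_{\ell,k}=N_{\ell,k}+\sum_{k'=k+1}^{\ell}J_{\ell,k'}\,F_{k'}\,N_{k'-1,k}$$

therefore gives $X_1\le\mathsf pX_2$.

Now let $J$ be any of the products. Bounding the norm of a block by the sum of its row norms, or by the sum of its column norms, gives

$$\sum_j\|J_{ij}\|\le d\Lambda,\qquad\sum_i\mu_i\|J_{ij}\|\le dX_1\mu_j.$$

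By Cauchy–Schwarz,

$$\|Ju\|_2^2\le d\Lambda\sum_{i,j}\mu_i\|J_{ij}\|\,|u_j|^2\le d^2\Lambda X_1\|u\|_2^2.$$

So $X_1\le\mathsf pX_2\le\mathsf p\,d\sqrt{\Lambda X_1}$, which bounds $X_1$ by $\Pi^{O(1)}$. ∎

For Lemma 3 we need an expansion of one layer that holds in every row. Let $\bar x_j=x_j$ if $j$ is wrong, and $\bar x_j=\hat x_j$ otherwise. Let $\eta_i$ and $\zeta_i$ be the following two averages, respectively, each minus its expectation over the keys of this layer:

$$\frac1m\sum_aW_{ij_a}G_{ij_a}(x_i,x_{j_a}),\qquad\frac1m\sum_aW_{ij_a}\big(G_{ij_a}(\bar x_i,\bar x_{j_a})-G_{ij_a}(x_i,x_{j_a})\big).$$

Put $\xi_i=\partial\phi_i[0,\eta_i]$. Thus $\xi$ is the average of a fixed mean-zero function of the sampled keys. Also put

$$u_i=\frac1m\sum_{a\in B\cup Z}W_{ij_a}+\sum_{a\in B\setminus Z}Y_{ia},\qquad h_i=\max_{j\in H_i}|e_j|,$$

$$\Delta_i=(W|e|)_i+|\eta_i|+|\zeta_i|+u_i.$$

**Lemma 5.** Suppose that $|B|\le t$. Write the output error of the layer as $e'=Je+\xi+\rho$. For some $M=K^{O(1)}$, every row satisfies

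$$|\rho_i|\le M\big(h_i^2+\Delta_i^2+(W|e|^2)_i+|\zeta_i|+u_i\big), \tag{6}$$

$$|e_i'-(Ne)_i|\le M\,(h_i^2+\Delta_i). \tag{7}$$

**Proof.** Let $c_0<1/(2K)$ be a sufficiently small inverse polynomial in $K$. We always have $|e_i'|,h_i\le2K$. By (5), we also have $|(Ne)_i|=O_K(h_i)$ and $|(Fe)_i|+|\xi_i|=O_K(\Delta_i)$.

If $h_i+\Delta_i\ge c_0$, these bounds give $|\rho_i|=O_K((h_i+\Delta_i)^2)$, which proves (6). The left side of (7) is $O_K(1)$, while $h_i^2+\Delta_i\ge c_0^2/4$. This proves (7) in this case.

Now suppose that $h_i+\Delta_i<c_0$. Then $H_i$ contains no wrong token. Let $\hat\Phi_i$ be the pair consisting of the total weight and the weighted sum of values in step 4, divided by $D_i$. Then $\hat x_i^\ell=\phi_i(\hat x_i,\hat\Phi_i)$. Let $\bar\Phi_i$ be the same pair computed from $\bar x$ without evictions. By the definitions of $\eta$ and $\zeta$,

$$\bar\Phi_i=\sum_jP_{ij}G_{ij}(\bar x_i,\bar x_j)+\eta_i+\zeta_i.$$

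Its first coordinate is at most $4$. Since $|B|\le t$, trimming removes at least as much weight as deleting $B$ would. So $\hat D_i\le4D_i$.

For $a\in B\setminus Z$ we have $Y_{ia}\le u_i<1$, and hence $w_{ia}=Y_{ia}\hat D_i\le4Y_{ia}D_i$. The pairs $\hat\Phi_i$ and $\bar\Phi_i$ differ only in the samples of $B\cup Z$. It follows that $|\hat\Phi_i-\bar\Phi_i|=O_K(u_i)$.

Taylor's theorem gives

$$G_{ij}(\bar x_i,\bar x_j)=G_{ij}(x_i,x_j)+\partial G_{ij}[e_i,e_j]+O_K(|e_i|^2+|e_j|^2).$$

This also holds for wrong $j$, because then $|e_j|\le2K|e_j|^2$. Consequently,

$$\hat\Phi_i-(1,o_i)=\sum_jP_{ij}\,\partial G_{ij}[e_i,e_j]+\eta_i+O_K\big(h_i^2+(W|e|^2)_i+|\zeta_i|+u_i\big).$$

Since $W|e|^2\le2K\,W|e|$, the right side is $O_K(h_i+\Delta_i)$. For small enough $c_0$, the first coordinate of $\hat\Phi_i$ is therefore at least $1/2$. Expanding $\phi_i$ to first order and using (4) proves (6). Finally, (7) follows from (6), the bound on $|(Fe)_i|+|\xi_i|$, and $\Delta_i\le1$. ∎

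**Proof of Lemma 3.** Superscripts denote layers. We show by induction on $\ell$ that, except with probability $1/(Lm^2)$ per layer,

$$\|\xi^\ell\|_2,\ \|\Delta^\ell\|_2\le\frac{\mathsf p}{\sqrt m},\qquad\|\rho^\ell\|_1\le\frac{t^8}m,\qquad\|e^\ell\|_2^2\le\frac t{16K^2rm}. \tag{8}$$

We start from $e^0=0$. Condition on earlier layers satisfying (8), and write $e=e^{\ell-1}$.

*Step 1: sampling errors.* The terms averaged in $\eta$ and $\zeta$ have $\ell_2$ norm $O_K(\sqrt\alpha)$. Two applications of (3) give $\|\eta\|_2,\|\zeta\|_2\le\mathsf p/\sqrt m$, and hence the bound on $\xi^\ell$.

The $\ell_1$ norm of $\zeta$ is smaller. Let $X^{(j)}$ be the uncentered term that a sampled key $j$ contributes to $\zeta$. Then $|X_i^{(j)}|=O_K(W_{ij}(|e_i|+|e_j|))$, so

$$\|X^{(j)}\|_1=O_K\big(\sqrt\alpha\,(\|e\|_2+|e_j|)\big).$$

This is at most $\mathsf p$, and its second moment over $j\sim\mu$ is at most $\mathsf p\|e\|_2^2$. Bounding each coordinate of $\zeta$ by its standard deviation gives

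$$\mathbb E\|\zeta\|_1\le\frac{O_K(1)}{\sqrt m}\sum_i\mu_i\Big[|e_i|\Big(\sum_j\mu_jW_{ij}^2\Big)^{1/2}+\Big(\sum_j\mu_jW_{ij}^2|e_j|^2\Big)^{1/2}\Big]\le\frac{\mathsf p\|e\|_2}{\sqrt m}.$$

The last inequality uses Cauchy–Schwarz over $i$ and the column bound. Applying (3) in $\ell_1$ yields

$$\|\zeta\|_1\le\mathsf p\big(\|e\|_2/\sqrt m+1/m\big)\le t^2/m.$$

We allow each of these three applications of (3), and Lemma 1, failure probability $1/(4Lm^2)$. The rest of the induction step is deterministic.

*Step 2: wrong and evicted keys.* Lemma 1 and $m\ge t^{16}$ give

$$\|u\|_2\le\frac{t^6\sqrt\alpha}m+\frac1{\sqrt m}\le\frac2{\sqrt m},\qquad\|u\|_1\le\frac{t^6\sqrt\alpha+t^2}m\le\frac{t^7}m.$$

*Step 3: errors arriving from outside the mask.* Unrolling the earlier layers gives $e=\sum_{k<\ell}J_{\ell-1,k}(\xi^k+\rho^k)$. By (2), Lemma 2 and (8),

$$\big\|W|e|\big\|_2\le\sqrt\alpha\,\|e\|_1\le\mathsf p\Big(\frac1{\sqrt m}+\frac{t^8}m\Big)\le\frac{2\mathsf p}{\sqrt m}.$$

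Together with Steps 1 and 2, this bounds $\|\Delta^\ell\|_2$. The calculation uses only the earlier bounds on $\xi$ and $\rho$, and $t$ has disappeared from it. So the polynomial does not grow from one layer to the next.

*Step 4: the remainder.* Definition 2 gives $\|h\|_2^2\le r\|e\|_2^2$, and (2) gives $\|W|e|^2\|_1\le\sqrt\alpha\|e\|_2^2$. Averaging (6) over rows,

$$\|\rho^\ell\|_1\le M\Big((r+\sqrt\alpha)\|e\|_2^2+\|\Delta^\ell\|_2^2+\frac{t^2+t^7}m\Big)\le\frac{t^8}m.$$

*Step 5: errors travelling along the mask.* Put $q^k=e^k-N_ke^{k-1}$, so that $e^k=\sum_{k'\le k}N_{k,k'}q^{k'}$. Fix $i$, and let

$$\delta_i=\max\{\Delta_j^k:\ j\in C_i,\ k\le\ell\},\qquad Q=2LM\Lambda.$$

Suppose first that $\delta_i\le Q^{-2}$. We claim that $|e_j^k|\le Q\delta_i$ whenever $j$ is within $\ell-k$ mask steps of $i$. This holds for $k=0$.

For larger $k$, the sum for $e_j^k$ involves only entries $q_{j'}^{k'}$ with $j'$ within $\ell-k'$ steps of $i$. By (7) and the claim for layer $k'-1$, each has norm at most $M(Q^2\delta_i^2+\delta_i)\le2M\delta_i$. Hence $|e_j^k|\le L\Lambda\cdot2M\delta_i=Q\delta_i$, as claimed.

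If instead $\delta_i>Q^{-2}$, then $|e_i^\ell|\le2K\le2KQ^2\delta_i$. In both cases $|e_i^\ell|\le2KQ^2\delta_i$, and so

$$\|e^\ell\|_2^2\le4K^2Q^4\,r\sum_{k\le\ell}\|\Delta^k\|_2^2\le\frac{\mathsf p}m\le\frac t{16K^2rm}.$$

This completes the induction. All the bounds (8) hold on an event $\mathcal E$ of probability at least $1-m^{-2}$. This event and the states $\hat x$ are independent of the output indices $i_a$.

*Step 6: the output.* Put $\tilde g_i=g_i/(n\mu_i)$. This function and its first two derivatives are bounded by $3K$. With $z_i=\tilde g_i(\hat x_i^L)-\tilde g_i(x_i^L)$,

$$U=\frac1m\sum_a\tilde g_{i_a}(x_{i_a}^L)+\sum_i\mu_iz_i+\Big(\frac1m\sum_az_{i_a}-\sum_i\mu_iz_i\Big).$$

On $\mathcal E$, the last term has conditional second moment at most $\|z\|_2^2/m\le t/m^2$. By Taylor's theorem, Lemma 2 and (8), the middle term is within $t^9/m$ of

$$\sum_i\mu_i\,\partial\tilde g_i\Big[\sum_{k\le L}(J_{L,k}\xi^k)_i\Big]. \tag{9}$$

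The first term of $U$ plus (9) has the form $\frac1m\sum_a\psi(\omega_a)$, where $\psi$ is determined by the exact states. Since each $\xi^k$ has mean zero, $\mathbb E\psi=\mathcal L$. The column bound and Lemma 2 give $|\psi|\le\mathsf p\le t$.

Outside $\mathcal E$, the difference between $U$ and this average is at most $2t$. Its second moment is therefore at most $(2t^{18}+2t+4t^2)/m^2\le t^{19}/m^2$. ∎

**Proof of Lemma 4.** The exact tangents satisfy $\dot x^\ell=J_\ell\dot x^{\ell-1}+a^\ell$, where $a^\ell$ is the direct derivative of the layer in $\theta$. Both $\|a^\ell\|_\infty$ and $\|\dot x^0\|_\infty$ are $O_K(1)$. So $\|\dot x^\ell\|_\infty<\Gamma$ for a suitable $\Gamma=L\Lambda K^{O(1)}$. The cutoff is thus the identity near the exact trajectory, and the loss of the tangent network is $\dot{\mathcal L}$. The softmax matrices and the mask are unchanged.

The new maps are built from the old maps, their first derivatives and the cutoff. On the products of the old convex sets with suitable balls, their derivatives up to order two are bounded by $(K\Gamma)^{O(1)}$.

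At the exact trajectory, the Jacobian of layer $\ell$ has the form

$$\begin{pmatrix}J_\ell&0\\E_\ell&J_\ell\end{pmatrix}.$$

By (5) for the tangent network, $E_\ell$ and its near part have $\infty\to\infty$ norm $(K\Gamma)^{O(1)}$. A product of these matrices has diagonal blocks $J_{\ell,k}$ and lower block $\sum_{k'}J_{\ell,k'}E_{k'}J_{k'-1,k}$. Its norm is at most $L\Lambda^2(K\Gamma)^{O(1)}$. The same calculation applies to the near parts. ∎

**Proof of Theorem 1.** Consider the loss first. The expectations of the level variables $T$ telescope to the exact answer. A sum of Poisson($\nu$) copies of $T$, divided by $\nu$, has mean $\mathbb ET$ and variance $\mathbb ET^2/\nu$. So the output is unbiased.

One copy of $T$ costs $\Pi^{O(1)}\min(m,n)^2$. This includes the exact computation at the final level. There are $O(\log n)$ levels, so the expected time is $\Pi^{O(1)}/\varepsilon^2$. Neither argument uses the validity of $\alpha$ or $\Lambda$.

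For the variance, we bound $\mathbb ET^2$ at each level.

- At the base level, $|T|\le3K$ and $m=t^{16}$.
- At each larger $m$, the averages of $\psi$ cancel. Lemma 3 and the triangle inequality give $\mathbb ET^2\le9t^{19}/m^2$.
- At the final level, $m\ge n^2$, and Lemma 3 gives $\mathbb ET^2\le2t^2/m+2t^{19}/m^2$.

In every case $\mathbb ET^2\le t^{33}/\min(m,n)^2$. Each level thus contributes variance at most $\varepsilon^2/t$. There are at most $t$ independent levels, so the total is at most $\varepsilon^2$.

For the gradient, apply this result to the at most $K$ tangent networks, with $\Pi$ and $t$ computed from the parameters in Lemma 4. Their mean squared errors sum to at most $\varepsilon^2$. The final level uses the true derivative, so the estimate is unbiased even when $\Gamma$ is too small. ∎

**Proof of Corollary 2.** Given $\theta_k$, the update direction has mean $\nabla R(\theta_k)$ and variance at most $\sigma^2+\varepsilon^2$. Smoothness of $R$ and $\lambda\le1/\beta$ give

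$$\mathbb ER(\theta_{k+1})\le\mathbb ER(\theta_k)-\frac\lambda2\,\mathbb E|\nabla R(\theta_k)|^2+\frac{\beta\lambda^2}2(\sigma^2+\varepsilon^2).$$

Sum over $k$ and rearrange. ∎

**Proof of Corollary 3.** Let $\mu$ be the equal mixture of the uniform distribution on $[n]$, the uniform distribution on $[s_0]$, and the distribution proportional to $1/j$. Then $\mu$ is nonincreasing. For $i\ge j$,

$$\mu_i/\mu_j^2\le1/\mu_j\le3j(1+\ln n),$$

which gives the stated $\alpha$.

Next, $C_i\subseteq[s_0]\cup[i-wL,i]$. A token $j>s_0$ lies in at most $wL+1$ of these sets, all with $\mu_i\le\mu_j$. A token $j\le s_0$ has $3s_0\mu_j\ge1$. This gives the stated $r$. ∎

**Proof of Theorem 2.** Take $d=1$, $s_{ij}=0$, $f_i(x,o)=o$ and $g_i(x)=\theta x$, with $|\theta|\le1$. The gradient is then $\frac1n\sum_io_i$. Let $H_i=\{i\}$, $b_{ii}=0$, $v_{ii}=0$, and $v_{ij}=(-1)^j$ for $j\ne i$.

Group the columns into pairs $\{2k-1,2k\}$. In row $i$, activate each pair not containing $i$ independently with probability $p$. In an active pair, choose the even column with probability $(1+\gamma)/2$ and the odd column otherwise. Give the chosen entries bias $0$, and all other off-diagonal entries bias $-\infty$. If row $i$ has $n_i$ active pairs, then $o_i$ is a sum of $n_i$ independent signs of mean $\gamma$, divided by $n_i+1$. We let a read reveal the state of its entire pair.

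(a) Take $p=32/\alpha$, and let $\gamma=\pm40\varepsilon$ with a uniformly random sign. By Chernoff bounds, with probability $1-o(1)$, every $n_i\ge pn/4$ and every pair is active in at most $2pn$ rows. The column parameter is then at most $n\cdot2pn/(pn/4)^2=\alpha$.

Condition on such an activation pattern. The mean of the gradient has the sign of $\gamma$ and magnitude greater than $20\varepsilon$. Its variance is at most $4/(pn^2)\le\varepsilon^2$. Two applications of Chebyshev's inequality show that an estimator with mean squared error $\varepsilon^2$ identifies the sign of $\gamma$ with probability at least $0.98-o(1)$.

Suppose the estimator makes at most $q$ expected reads on each valid instance. Stopping it after $100q$ reads loses at most $0.01$ in success probability. Each read contributes $O(p\varepsilon^2)$ to the Kullback–Leibler divergence between the two transcript distributions. The chain rule and Pinsker's inequality force $qp\varepsilon^2=\Omega(1)$, so $q=\Omega(\alpha/\varepsilon^2)$.

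(b) Take $p=1$ and $\gamma=0$. All nonzero entries of $P$ equal $2/n$, so $\alpha=4$ is valid. There are $n(n/2-1)$ independent fair signs. After at most $n^2/8$ expected reads, at least $n^2/4$ of them remain unread in expectation. Conditional on the transcript, the unread signs are still independent and fair, and each adds $(2/n)^2$ to the expected total squared error. Hence $\mathbb E\sum_i|\hat o_i-o_i|^2\ge1$. ∎
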